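\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Condition}

\begin{document}
\title{\bf On Exact Learning and Testing of Counterfactual Fairness in Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counterfactually fair decisions can be learned by preprocessing the data, but the existing guarantees are approximate once the preprocessing has to be estimated. We show that the estimation error need not cause any unfairness. A modification of the FLAP algorithm of Chen, Lu, Song and Ghosh is exactly counterfactually fair, for every learner and every sample size, if and only if the causal model is rank invariant. Probabilities here include the draw of the training data, which we prove to be unavoidable. We find the minimax excess risk of exactly fair classification, jointly with a prescribed bound on the unfairness given the data, and the algorithm attains it. We also give a test of counterfactual fairness that is valid in finite samples without smoothness assumptions. With $d$ attributes and $m$ observations in the smaller group, it detects $\beta$-smooth unfairness at the rate $m^{-2\beta/(4\beta+\max\{d,4\})}$, and this rate is optimal.
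\end{abstract}

\section{Introduction}
Decision rules for lending, hiring and admission are often learned from records of earlier decisions, and they can reproduce the discrimination in those records. Suppose each record has a sensitive attribute $S$, other attributes $A$ and a decision $Y$. Counterfactual fairness (CF), introduced by \citet{kusner}, asks that a person's chance of a favorable decision would have been the same under another value of $S$, allowing for the effect of $S$ on $A$. This is a requirement on each individual, and parity between groups does not imply it \citep{silva}.

The difficulty is that the effect of $S$ on $A$ is unknown. The FLAP algorithm of \citet{chen} estimates it, by centering or by matching marginal quantiles, and trains an arbitrary learner on the adjusted attributes. Their Theorem 1 asserts CF under a strong or a weak ``non-sensitive'' condition, and their Theorem 2 expresses CF of $Y$ as conditional independence given the population version of the adjusted attributes. (We refer to the arXiv version.) The proof of their Theorem 1 discards sampling errors, so it is a large-sample argument. As Section \ref{sec:num} shows, these errors can change some applicants' approval probabilities by a fixed amount at every sample size.

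Related guarantees also need known counterfactuals or carry an error term. \citet{plecko} prove CF of quantile adaptation at the population level. \citet{zhou} identify the best fair predictor and bound its unfairness in terms of the error in estimated counterfactuals. \citet{zhang} extend quantile matching to sequential decisions; under strict monotonicity, Lipschitz and margin conditions they bound unfairness in terms of estimation errors. \citet{lince} obtain unfairness $\tilde O(n^{-1/3})$ for a version of CF with resampled noise and a known latent variable.

Exact finite-sample results are available for demographic parity. \citet[Proposition 4.1]{chzhen} obtain it from ranks in samples of equal size, and \citet{schreuder} develop the method further, in the spirit of conformal prediction \citep{vovk}. We borrow that device.

\subsection{Contributions}
Theorem \ref{thm:exact} strengthens Theorem 1 of \citet{chen} to exact CF at every sample size, under a condition that is necessary as well as sufficient. It needs no differentiability, allows noise of any dimension, and places no restriction on the learner. Theorem \ref{thm:limits} shows that the form of this guarantee is forced on all algorithms. In particular, with one continuous attribute, the approval probability of any exactly fair algorithm is a polynomial in the applicant's rank whose degree is at most the size of the smallest group. Theorem \ref{thm:risk} gives the minimax excess risk under exact CF, with matching bounds and no logarithmic factors. Exact fairness turns out to cost no more, in rate, than tolerating a gap of $1/4$.

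Theorem \ref{thm:test} turns the population equivalence of \citet{chen} into a finite-sample test and determines the minimax separation rate. Estimating the preprocessing is free in rate when $d\ge4$ and makes the problem strictly harder when $d\le3$. We know of no earlier exact guarantee for CF with unknown structural equations of this generality, and no earlier version of the polynomial characterization or of the two rates.

\section{Causal Model and Counterfactual Fairness}
We use the structural causal model (SCM) of \citet{chen}:
\[
S=f_S(U_S),\qquad A=f_A(S,U_A),\qquad Y=f_Y(S,A,U_Y),
\]
where $U_S,U_A,U_Y$ are independent, $A\in\R^d$, $Y\in\{0,1\}$, and $S$ takes each of the values $1,\dots,K$ with positive probability, $K\ge2$. Write $A^s=f_A(s,U_A)$ and $Y^s=f_Y(s,A^s,U_Y)$ for the counterfactuals. Let $F_{js}$ be the CDF of $A^s_j$ and $F_{js}^{-1}(z)=\inf\{x:F_{js}(x)\ge z\}$.

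\begin{example}\label{ex:loan}
In the loan model of \citet{chen}, income has the form $A^s=\exp(\mu_s+\sigma_sU_A)$ with $U_A$ standard normal and $\sigma_s>0$. A change of group changes an applicant's income but not the applicant's income percentile within the group.
\end{example}

We condition on the group sizes. The training data $\D$ then consist of $n_s$ copies of $(A^s,Y^s)$ for each $s$, all independent. Put $n=\sum_sn_s$ and label the groups so that $m=\min_sn_s=n_1$.

An \emph{algorithm} is a jointly measurable function $p(s,a;\D)\in[0,1]$. For a new unit, independent of $\D$, it produces $\hat Y^s=\one\{U_{\hat Y}<p(s,A^s;\D)\}$ with an independent uniform $U_{\hat Y}$. Let $\bar p_s(a)=\E\,p(s,a;\D)$.

\begin{definition}[Counterfactual fairness]\label{def:cf}
Let $\mathcal Y$ be $Y$ or $\hat Y$. It is counterfactually fair if, for all $s,s'$,
\[
\p(\mathcal Y^{s'}=1\mid S=s,A)=\p(\mathcal Y^{s}=1\mid S=s,A)\quad\text{almost surely}.
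\]
An algorithm is CF in an SCM if its output $\hat Y$ is.
\end{definition}

The probability includes the draw of $\D$. To keep track of a particular training set as well, define the \emph{mean gap} and the \emph{realized gap}
\[
\bar\Gamma=\max_{s,s'}\esssup_{U_A}|\bar p_s(A^s)-\bar p_{s'}(A^{s'})|,\qquad
\Gamma=\max_{s,s'}\esssup_{U_A}|p(s,A^s;\D)-p(s',A^{s'};\D)|.
\]
Put $\xi_s=\bar p_s(A^s)$. Definition \ref{def:cf} says that $\E(\xi_{s'}\mid A^s)=\xi_s$ for all $s,s'$. This gives $\E\xi_s^2=\E\xi_s\xi_{s'}=\E\xi_{s'}^2$, hence $\xi_s=\xi_{s'}$ almost surely. The converse is immediate, so
\begin{equation}\label{eq:cf}
\text{an algorithm is CF if and only if }\bar\Gamma=0.
\end{equation}

\section{Preprocessing, Learning, and Testing}
\begin{definition}[Reference ranks]
For a set $B$ of $k$ training units from one group, let $\hat F_B(a)\in[0,1]^d$ have $j$th element $k^{-1}\sum_{i\in B}\one\{A_{ij}\le a_j\}$.
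\end{definition}

If $B$ comes from group $s$, put $T_B=\max_j\sup_a|[\hat F_B(a)]_j-F_{js}(a_j)|$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} and a union bound give, for any distribution,
\begin{equation}\label{eq:dkw}
\p(T_B>t)\le2de^{-2kt^2},\qquad \E T_B^2\le d/k.
\end{equation}

\subsection{Fair Learning Algorithm}
Algorithm \ref{alg} changes the marginal distribution mapping of FLAP in two ways. The reference samples are hidden from the learner, and they have the same size in every group. A learner that prefers the original units of measurement can first apply quantile functions estimated from its own data.

\begin{algorithm}[!htbp]
\caption{FLAP with reference ranks}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Data $\D$, an integer $1\le k\le m$, a learner, new attributes $(s,a)$
\STATE Set aside the first $k$ units of each group as $B_1,\dots,B_K$
\STATE Let the learner fit any $\hat f:[0,1]^d\to[0,1]$ from the remaining data
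\STATE {\bfseries Output:} $\hat Y\sim\mathrm{Bernoulli}\big(\hat f(\hat F_{B_s}(a))\big)$
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Rank invariance]\label{c:rank}
The vector $V=(F_{1s}(A^s_1),\dots,F_{ds}(A^s_d))$ is almost surely the same for all $s$.
\end{assumption}

This is a coordinatewise form of a familiar assumption \citep{ch,plecko}. It allows arbitrary dependence between coordinates, and it allows atoms that occupy the same quantile levels in all groups. It holds whenever $f_{A_j}(s,u)$ is a strictly increasing, $s$-dependent transformation of a function of $u$. Thus it covers Example \ref{ex:loan} and the strong non-sensitive condition, under which $s$ only translates $A$.

The weak non-sensitive condition says that the sign of $\partial f_{A_j}(s,u)/\partial u$ does not depend on $s$. It implies Condition \ref{c:rank} when $f_{A_j}$ is monotone in a scalar $u$, since the order and ties of any two units are then the same for all $s$. Monotonicity cannot be omitted. With $U_A$ uniform on $(-1,1)$, the model $A^1=U_A^2$, $A^2=U_A^2(1+3\cdot\one\{U_A>0\})$ has matching signs and different ranks, so even population quantile matching is unfair there.

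\begin{theorem}\label{thm:exact}
Fix an SCM, the group sizes and $1\le k\le m$.
\begin{enumerate}
\item Algorithm \ref{alg} is CF for every learner if and only if Condition \ref{c:rank} holds.
\item Suppose Condition \ref{c:rank} holds and $\hat f$ is always $\Lambda$-Lipschitz for the maximum norm. Then $\E\Gamma\le2\Lambda\sqrt{dK/k}$, and $\p(\Gamma>2\Lambda t)\le2dKe^{-2kt^2}$ for $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume Condition \ref{c:rank}. Any real random variable $X$ with CDF $F$ satisfies $F^{-1}(F(X))=X$ almost surely. Hence
\begin{equation}\label{eq:inv}
V_j=F_{js}(A_j^s),\qquad A_j^s=F_{js}^{-1}(V_j)\quad\text{almost surely}.
\end{equation}
Both maps are nondecreasing. So for a unit $i$ of group $s$, the events $A_{ij}\le A_j^s$ and $V_{ij}\le V_j$ agree almost surely. Let $G_B(v)$ have elements $k^{-1}\sum_{i\in B}\one\{V_{ij}\le v_j\}$. For $B$ from group $s$ we obtain
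\begin{equation}\label{eq:rank}
\hat F_B(A^s)=G_B(V),\qquad\|G_B(V)-V\|_\infty\le T_B\quad\text{almost surely}.
\end{equation}
The function $G_{B_s}$ is built from $k$ independent copies of $V$, so its law does not depend on $s$. Moreover, $\hat f$, $G_{B_s}$ and the new unit are independent. Therefore $\bar p_s(A^s)=w(V)$, where $w(v)=\E\hat f(G_{B_s}(v))$ does not depend on $s$. By \eqref{eq:cf} the algorithm is CF.

Conversely, the learner that always returns $\hat f(x)=x_j$ has $\bar p_s(a)=F_{js}(a_j)$. If these $d$ learners are CF, then \eqref{eq:cf} gives Condition \ref{c:rank}.

For part 2, \eqref{eq:rank} gives $\Gamma\le2\Lambda\max_sT_{B_s}$. Now apply \eqref{eq:dkw}.
\end{proof}

The rank of an applicant is still estimated with error, but that error has the same law in every counterfactual world. For $d=1$ the approval probability is the Bernstein polynomial
\[
w(v)=\sum_{i=0}^k\E\hat f(i/k)\binom ki v^i(1-v)^{k-i}.
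\]
One might hope that another algorithm could be exactly fair given the data, avoid polynomials, or handle atoms that are not aligned across groups. The next theorem excludes all three.

\begin{theorem}\label{thm:limits}
Fix the group sizes and any algorithm.
\begin{enumerate}
\item If $\Gamma=0$ almost surely in every rank invariant SCM, then $p(s,a;\D)$ equals a function of $\D$ alone, outside a Lebesgue null set of new and training attributes.
\item Let $d=1$. If the algorithm is CF in every rank invariant SCM with continuous CDFs, then in each such SCM, $\bar p_s(A^s)$ is almost surely a polynomial in $V$ of degree at most $m$.
\item Let $d=1$. If the algorithm is CF in every SCM where each $f_A(s,\cdot)$ is a nondecreasing function of a scalar noise, then $\bar p_s(A^s)$ is almost surely constant in each such SCM. The same holds for the subclass with discrete attributes.
\end{enumerate}
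\end{theorem}

\begin{proof}
For part 1, let $A^s=\theta_s+U_A$ with $U_A$ standard normal in $\R^d$, and let $Y$ be an independent fair coin. The null sets of the data distribution do not depend on the $\theta_s$. For $s\ne s'$ take $\theta_s=0$ and $\theta_{s'}=\theta$. For every $\theta$ we get $p(s,a;\D)=p(s',a+\theta;\D)$ for almost all $(\D,a)$. By Fubini's theorem, $p(s,a;\D)=p(s',a';\D)$ for almost all $(\D,a,a')$, which proves the claim.

Now let $d=1$ and write $F_s=F_{1s}$. Any laws $P_1,\dots,P_K$ of $(A,Y)$ are generated by the \emph{quantile SCM}, in which $A^s=F_s^{-1}(U_A)$ with $U_A$ uniform, and $Y^s$ is drawn from its conditional law under $P_s$. An SCM in part 2 or 3 has the same law of $(A^1,\dots,A^K)$ and of $\D$ as its quantile SCM, so we may work with the latter.

Replace $P_1$ by $tP_1+(1-t)\nu$, where $0<t\le1$ and $\nu$ is chosen below. Write $\E_t$ for the resulting expectation. Keeping the original $F_s$, put
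\[
\Psi_s(x,t)=\E_t\,p(s,F_s^{-1}(x);\D),\qquad s=1,2.
\]
Only $m$ observations depend on $t$. Thus $\Psi_s$ is a polynomial in $t$ of degree at most $m$, an observation familiar from unbiased estimation \citep{halmos}. Write $\Psi_2(y,t)=\sum_{i=0}^mh_i(y)t^i$. By \eqref{eq:cf}, it suffices to prove the claims for $\Psi_2(\cdot,1)$.

For part 2, fix $0<x_*<x^*<1$ and let $\nu$ be $P_1$ conditioned on $F_1(A)>x^*$. The new quantile SCM is rank invariant with continuous CDFs. For $x<x^*$, the quantile of group 1 at level $tx$ is $F_1^{-1}(x)$. Hence, for every $t$, \eqref{eq:cf} gives $\Psi_1(x,t)=\Psi_2(tx,t)$ for almost all $x<x^*$. Substituting $y=tx$ and using Fubini's theorem,
\[
\sum_{i=0}^m x^{-i}\,y^ih_i(y)=\Psi_1(x,y/x)\quad\text{for almost all }0<y<x<x^*.
\]
Choose $m+1$ distinct values $x\in(x_*,x^*)$ at which this holds for almost all $y<x_*$. The right sides are polynomials in $y$ of degree at most $m$, and the coefficients $x^{-i}$ form an invertible Vandermonde matrix. So each $y^ih_i(y)$ agrees almost everywhere on $(0,x_*)$ with a polynomial of degree at most $m$.

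It follows that $\Psi_2(y,1)=\sum_ih_i(y)$ agrees almost everywhere there with a linear combination of $y^{-m},\dots,y^m$. Since it is bounded near zero, the negative powers vanish. The polynomials obtained for different $x_*$ coincide, and we let $x_*\uparrow1$.

For part 3, let $\nu$ be the point mass at $(A,Y)=(0,0)$. This preserves both classes of SCMs. For $t<1/2$ the quantile function of group 1 is zero on $(t,1-t)$. By \eqref{eq:cf}, $\Psi_2(\cdot,t)$ is almost everywhere constant on that interval. Thus, for almost all $(y,y')\in(0,1)^2$, the polynomial $t\mapsto\Psi_2(y,t)-\Psi_2(y',t)$ vanishes at every sufficiently small positive rational. It therefore vanishes at $t=1$.
\end{proof}

Part 3 shows that the quantile reparameterization suggested by \citet{chen} cannot give a nontrivial exact guarantee for general discrete attributes. \citet{nilforoshan} found that CF can force constant decisions in particular known models. Here the collapse occurs in every model of the class, including those that have useful fair rules.

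\subsection{Optimal Accuracy}
Under Condition \ref{c:rank}, let $q_s(V)=\E(Y^s\mid V)$. We weight the groups by $\pi_s=n_s/n$ and put $g=\sum_s\pi_s(2q_s-1)$. By \eqref{eq:inv}, the misclassification risk is
\[
\sum_s\pi_s\p(\hat Y^s\ne Y^s)=\sum_s\pi_s\E\big[q_s(V)-\bar p_s(A^s)\{2q_s(V)-1\}\big].
\]
A CF rule has $\bar p_s(A^s)=w(V)$ for a common $w$. If the SCM were known, the best choice would be $w=\one\{g>0\}$, the classification analogue of the rule in \citet{zhou}. Let $\mathcal E$ be the risk of an algorithm minus the risk of this rule.

For $\beta,L>0$, let $\Hc(\beta,L)$ consist of the functions on $\R^d$, supported in $[-1,2]^d$, whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. A function on $[0,1]^d$ belongs to $\Hc(\beta,L)$ if it has such an extension. Put $\gamma=\min\{\beta,2\}$ and fix $0<c_0\le1\le c_1$. Below, $C$ and $c$ are positive constants depending only on $K,d,\beta,L,c_0,c_1$ and, in Section \ref{sec:test}, the error levels.

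\begin{assumption}[Smooth decisions]\label{c:smooth}
$V$ has a density bounded by $c_1$, and $q_s-1/2\in\Hc(\beta,L)$ for all $s$.
\end{assumption}

\begin{theorem}\label{thm:risk}
Let $m\ge2$, $0<\varepsilon\le1$, and
\[
r=n^{-\beta/(2\beta+d)}+\min\big\{1,(m\varepsilon^2)^{-\gamma/2}\big\}.
\]
\begin{enumerate}
\item There is a learner for which Algorithm \ref{alg}, with $k=\lfloor m/2\rfloor$, is CF and has $\E\Gamma\le\varepsilon$ under Condition \ref{c:rank}, and has $\mathcal E\le Cr$ if Condition \ref{c:smooth} also holds.
\item If an algorithm has $\bar\Gamma\le1/4$ and $\E\Gamma\le\varepsilon$ in every SCM satisfying Conditions \ref{c:rank} and \ref{c:smooth}, then $\mathcal E\ge cr$ in one of them.
\end{enumerate}
\end{theorem}

The choice $\varepsilon=1$ leaves $\Gamma$ unconstrained. The minimax excess risk under exact CF is therefore of order
\[
n^{-\beta/(2\beta+d)}+m^{-\min\{\beta,2\}/2}.
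\]
The first term is the classical rate \citep{yang}. The second is not weighted by the share of the smallest group, because the uncertainty about that group must be passed on to everyone. For $\beta\ge2$ it does not affect the rate once $m\ge\sqrt n$.

We need two lemmas. Write $e_j$ for the $j$th unit vector.

\begin{lemma}\label{lem:cross}
Let $\eta\in\Hc(\beta,2L)$, and let $N_t$ be the set of points of $[0,1]^d$ within maximum-norm distance $t$ of a zero of $\eta$. Then $\int_{N_t}|\eta|\le C\min\{1,t\}^\gamma$.
\end{lemma}

\begin{proof}
This is immediate if $t\ge1$ or $\beta\le1$. Otherwise, Taylor's formula gives $|\eta|\le dt\max_j|\partial_j\eta|+Ct^\gamma$ on $N_t$. Put $\lambda=4dt$. At each point of $N_t$, either $|\eta|\le2Ct^\gamma$, or $|\eta|\le\lambda|\partial_j\eta|-|\eta|$ for some $j$. Using Taylor's formula and $|x+y|+|x-y|=2\max\{|x|,|y|\}$,
\[
|\eta(v+\lambda e_j)|+|\eta(v-\lambda e_j)|-2|\eta(v)|
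=2\big(\lambda|\partial_j\eta(v)|-|\eta(v)|\big)_++O(t^\gamma)
\]
uniformly in $v$. The left side integrates to zero over $\R^d$, and all terms vanish outside a fixed bounded set. Hence $\int(\lambda|\partial_j\eta|-|\eta|)_+\le Ct^\gamma$. Summing over $j$ proves the lemma.
\end{proof}

The second lemma says that a small shift of the ranks in the smallest group cannot be detected.

\begin{lemma}\label{lem:shift}
For every $\zeta>0$ there is $0<\delta_0\le1/32$ with the following property. Let $\delta=\delta_0/\sqrt m$, and let $q:\R\to[0,1]$ be measurable and equal to $1/2$ outside $[3/8,5/8]$. There are rank invariant SCMs $M,M'$ with $V$ uniform on $[0,1]^d$, whose data distributions are within total variation distance $\zeta$, such that:
\begin{enumerate}
\item In $M$, $A^s=V$ and $q_s(v)=q(v_1)$ for all $s$.
\item In $M'$ the same holds for $s\ne1$, while $q_1(v)=q(v_1+\delta)$, and $A^1=V+\delta e_1$ whenever $V_1\in[1/4,3/4]$.
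\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\omega:[0,1]\to[0,1]$ that vanishes at the endpoints and equals one on $[1/4,3/4]$. For small $\delta_0$, the map $\tau(x)=x+\delta\omega(x)$ is an increasing bijection of $[0,1]$, and $q(\tau(x))=q(x+\delta)$. In $M'$ put $A^1=(\tau(V_1),V_2,\dots,V_d)$. In both models let $\p(Y=1\mid S,A)=q(A_1)$.

The data distributions differ only through the density of $A_1$ in group 1, which is $1$ in $M$ and $1+O(\delta)$ in $M'$. Their chi-squared divergence is at most $(1+C\delta^2)^m-1\le e^{C\delta_0^2}-1$, which tends to zero with $\delta_0$.
\end{proof}

For the lower bounds, fix a smooth $\chi:\R\to[0,1]$ supported in $[3/8,5/8]$ and equal to one on $I=[7/16,9/16]$. Also fix a nonzero smooth $\psi\ge0$ with compact support in $(0,1)^d$. When $1/h$ is an integer, let $\psi_l$ be the copy of $\psi$, with the same height, on the $l$th cell of the grid of side $h$. For signs $z_l=\pm1$ put
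\begin{equation}\label{eq:bump}
b_z=\kappa h^\beta\sum_lz_l\psi_l.
\end{equation}
These functions lie in $\Hc(\beta,L)$ when the constant $\kappa>0$ is small enough.

\begin{proof}[Proof of Theorem \ref{thm:risk}]
\emph{Estimating $g$.} Fix a group. The learner has $N=n_s-k\ge n_s/2$ of its units. Let $\hat V_i$ be their empirical ranks among themselves. By \eqref{eq:dkw}, $T=\max_i\|\hat V_i-V_i\|_\infty$ has $\E T^2\le d/N$.

Put $\rho=N^{-\beta/(2\beta+d)}$. The class $\Hc(\beta,L)$ has a $\rho$-net $\mathcal N\subset\Hc(\beta,L)$ in the supremum norm with $\log|\mathcal N|\le C\rho^{-d/\beta}=CN\rho^2$ \citep[Theorem 2.7.1]{vw}. Let $\hat\eta_s$ minimize $\sum_i\{Y_i-1/2-\eta(\hat V_i)\}^2$ over $\mathcal N$.

Assume Condition \ref{c:smooth}. Let $\eta_0=q_s-1/2$, and let $\eta_*\in\mathcal N$ be within $\rho$ of it. Define
\begin{gather*}
Q(\eta)=\frac1N\sum_i\{\eta(\hat V_i)-\eta_0(V_i)\}^2,\qquad
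Q_0(\eta)=\frac1N\sum_i(\eta-\eta_0)^2(V_i),\\
Z(\eta)=\frac1N\sum_i\{Y_i-q_s(V_i)\}\{\eta(\hat V_i)-\eta_0(V_i)\}.
\end{gather*}
Since $\hat\eta_s$ minimizes $Q-2Z$,
\[
Q(\hat\eta_s)/2\le Q(\eta_*)-2Z(\eta_*)+\max_{\mathcal N}(2Z-Q/2).
\]
Given the attributes, $Z(\eta)$ has mean zero, and Hoeffding's lemma gives $\E e^{N\{2Z(\eta)-Q(\eta)/2\}}\le1$. The maximum therefore has mean at most $N^{-1}\log|\mathcal N|$. Also $|Q^{1/2}-Q_0^{1/2}|\le CT^{\min\{\beta,1\}}$ on $\mathcal N$. Hence
\[
\E Q_0(\hat\eta_s)\le C(\rho^2+N^{-\min\{\beta,1\}}).
\]
Let $\bar Q(\eta)=\E(\eta-\eta_0)^2(V)$ for fixed $\eta$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp[N\{\bar Q(\eta)/2-Q_0(\eta)\}/(4L^2)]\le1$. Thus $\E\max_{\mathcal N}(\bar Q/2-Q_0)\le C\rho^2$, and the last display also holds for $\E\bar Q(\hat\eta_s)$.

Put $\hat g=2\sum_s\pi_s\hat\eta_s\in\Hc(\beta,2L)$. Because $\pi_sn_s^{-x}\le n^{-x}$ for $0\le x\le1$,
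\begin{equation}\label{eq:g}
\E|\hat g(V)-g(V)|\le C\big(n^{-\beta/(2\beta+d)}+n^{-\min\{\beta,1\}/2}\big)\le Cr.
\end{equation}

\emph{The upper bound.} Let $\xi$ be independent and uniform on $[-1,1]^d$, and let $\sigma=d\sqrt{dK/k}/\varepsilon$. The learner returns
\[
\hat f(x)=\p_\xi\{\hat g(x+\sigma\xi)>0\}.
\]
This function is always $d/(2\sigma)$-Lipschitz, so Theorem \ref{thm:exact} gives CF and $\E\Gamma\le\varepsilon$.

With $\tilde V=G_{B_1}(V)+\sigma\xi$, the excess risk is the expectation of $|g(V)|$ on the event that $\one\{\hat g(\tilde V)>0\}\ne\one\{g(V)>0\}$. On this event there are two cases. If $\one\{\hat g(V)>0\}\ne\one\{g(V)>0\}$, then $|g(V)|\le|\hat g(V)-g(V)|$. Otherwise $\hat g$ has a zero between $V$ and $\tilde V$, within distance $T_{B_1}+\sigma$ of $V$, and we use $|g|\le|\hat g-g|+|\hat g|$. Since $V$ is independent of $(\hat g,T_{B_1})$, Lemma \ref{lem:cross}, \eqref{eq:dkw} and \eqref{eq:g} give
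\[
\mathcal E\le\E|\hat g(V)-g(V)|+C\,\E\min\{1,T_{B_1}+\sigma\}^\gamma\le Cr.
\]

\emph{The first term of the lower bound.} If $V$ is uniform, $A^s=V$ and all $q_s$ are equal, then every algorithm satisfies
\begin{equation}\label{eq:excess}
\mathcal E=\sum_s\pi_s\E\int|g(v)|\,\big|p(s,v;\D)-\one\{g(v)>0\}\big|\,dv.
\end{equation}
We use Assouad's argument. Take $q_s=1/2+b_z$ with $1/h=\lceil n^{1/(2\beta+d)}\rceil$. Two sign vectors differing only at $l$ give data distributions with Kullback--Leibler divergence at most $C\kappa^2nh^{2\beta+d}$. Their total variation distance is thus at most $1/2$ for small $\kappa$. The contributions of cell $l$ to \eqref{eq:excess} in these two models then sum to at least $ch^{\beta+d}$. Averaging over $z$ and summing over $l$ gives $\mathcal E\ge ch^\beta$ for some $z$.

\emph{The second term.} Take $\delta$ from Lemma \ref{lem:shift} with $\zeta=1/8$. Let $\ell=1$ if $\varepsilon>1/8$, and $\ell=\lfloor\min\{1/(4\varepsilon),1/(32\delta)\}\rfloor$ otherwise. Then $\lambda=\ell\delta$ satisfies $c\min\{1,(m\varepsilon^2)^{-1/2}\}\le\lambda\le1/32$. Apply the lemma to
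\[
q(x)=\frac12+\kappa\chi(x)\times
\begin{cases}\lambda^\beta\sin(\pi x/\lambda),&\beta<2,\\ x-1/2,&\beta\ge2.\end{cases}
\]
For small $\kappa$, both $M$ and $M'$ satisfy Condition \ref{c:smooth}. Let $P,P'$ be their data distributions. Put $\mu=P$ if $\varepsilon>1/8$ and $\mu=P\wedge P'$ otherwise. Its total mass is $|\mu|\ge7/8$. Let $w_s(v)=\int p(s,v;\D)\,d\mu$.

The fairness assumptions in $M$ and in $M'$ give, almost everywhere,
\[
|w_s(v)-w_{s'}(v)|\le\iota,\qquad
|w_1(v+\delta e_1)-w_s(v)|\le\iota'\quad(s\ne1,\ v_1\in I).
\]
If $\varepsilon>1/8$, this holds with $\iota=1/4$ and $\iota'=1/4+2\zeta=1/2$, because $\bar\Gamma\le1/4$. Otherwise it holds with $\iota=\iota'=\varepsilon$, because $\mu$ is at most both $P$ and $P'$.

By the triangle inequality, each $w_s$ changes by at most $\iota+\iota'$ over a step $\delta e_1$. After $\ell$ steps we obtain, in both cases,
\[
|w_s(v+\lambda e_1)-w_s(v)|\le|\mu|-1/4\quad\text{for almost all $v$ with }v_1,v_1+\lambda\in I.
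\]
Put $E_s=|g|\,\big|w_s-|\mu|\one\{g>0\}\big|$ in the model $M$. As $\mu\le P$, \eqref{eq:excess} gives $\mathcal E\ge\sum_s\pi_s\int E_s$. If $g$ has opposite signs at two points as above, then
\[
E_s(v)+E_s(v+\lambda e_1)\ge\tfrac14\min\{|g(v)|,|g(v+\lambda e_1)|\}.
\]
For $\beta<2$ we have $g(v+\lambda e_1)=-g(v)$ at all these points, and integration gives $\mathcal E\ge c\lambda^\beta$. For $\beta\ge2$, integration over $1/2-\lambda<v_1<1/2$ gives $\mathcal E\ge c\lambda^2$. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\subsection{Test for Counterfactual Fairness}\label{sec:test}
We now ask whether the recorded decision $Y$ is fair. Take $K=2$; more groups can be tested in pairs with a Bonferroni correction. Under Condition \ref{c:rank}, \eqref{eq:inv} shows that conditioning on $A^s$ is the same as conditioning on $V$. Hence $Y$ is CF if and only if $\Delta=q_1-q_2$ vanishes almost surely, that is, $Y\perp S\mid V$. This is the equivalence in Theorem 2 of \citet{chen}, and $\E|\Delta(V)|$ is the population version of their CF-metric.

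The equivalence does not itself supply a valid test. Conditional independence cannot be tested in general without further assumptions \citep{shah}, and $V$ is unobserved. Estimated ranks also arise in comparing copulas, where \citet{rs} account for them asymptotically. We use equal-sized reference samples instead.

Fix $0<\alpha<1$, let $\ell=\lceil\log_2(1/\alpha)\rceil$, and assume $k=\lfloor m/(4\ell)\rfloor\ge1$. For an integer $J\ge1$, let $\phi(v)$ be the vector of the functions $\prod_j\cos(\pi l_jv_j)$, $0\le l_j\le J$, normalized to be orthonormal on $[0,1]^d$. In each group form $2\ell$ disjoint blocks of $2k$ units. Split each block into halves $B,B'$ and compute
\[
X=\frac1k\sum_{i\in B'}Y_i\,\phi\big(\hat F_B(A_i)\big).
\]
Call the results $X_{s,1},\dots,X_{s,2\ell}$. The test rejects CF if
\[
W_i=\langle X_{1,2i-1}-X_{2,2i-1},\,X_{1,2i}-X_{2,2i}\rangle>0\quad\text{for every }i=1,\dots,\ell.
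\]

\begin{assumption}[Smooth unfairness]\label{c:gap}
$V$ has a density $p_V$ with $c_0\le p_V\le c_1$ on $[0,1]^d$, and $\Delta\in\Hc(\beta,L)$.
\end{assumption}

This condition is used only for power. It requires no smoothness of $p_V$, or of $q_1$ and $q_2$ separately.

\begin{theorem}\label{thm:test}
Assume Condition \ref{c:rank}. Let $0<\alpha'<1-\alpha$, $d_*=\max\{d,4\}$ and $\rho_m=m^{-2\beta/(4\beta+d_*)}$.
\begin{enumerate}
\item If $Y$ is CF, the test rejects with probability at most $\alpha$. In any fixed SCM where $Y$ is not CF, its power tends to one as $J\to\infty$ and $J^{d+2}/m\to0$.
\item With $J=\lfloor k^{2/(4\beta+d_*)}\rfloor$, the power is at least $1-\alpha'$ whenever Condition \ref{c:gap} holds and $\E|\Delta(V)|\ge C\rho_m$.
\item Any test of level $\alpha$ over the rank invariant SCMs has power below $1-\alpha'$ in some SCM satisfying Conditions \ref{c:rank} and \ref{c:gap} with $\E|\Delta(V)|\ge c\rho_m$.
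\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Level and consistency.} By \eqref{eq:rank}, each $X_{s,i}$ is the same function of the $2k$ pairs $(V,Y)$ in its block. Under CF, the law of these pairs does not depend on the group. All $4\ell$ vectors are then independent and identically distributed. The $W_i$ are independent and symmetric about zero, so the rejection probability is at most $2^{-\ell}\le\alpha$.

In general, let $\mu$ and $\Sigma$ be the mean and covariance of $X_{1,1}-X_{2,1}$. Then $\E W_i=|\mu|^2$ and $\mathrm{Var}(W_i)=2\mu^T\Sigma\mu+\|\Sigma\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For $\mu\ne0$, Chebyshev's inequality gives
\begin{equation}\label{eq:power}
\p(\text{no rejection})\le\ell(2x+x^2),\qquad x=\|\Sigma\|_F/|\mu|^2.
\end{equation}
Put $\theta_s=\E\{q_s(V)\phi(V)\}$. The map $\phi$ is bounded by $CJ^{d/2}$ and is $CJ^{1+d/2}$-Lipschitz. By \eqref{eq:dkw} and \eqref{eq:rank}, $\E|X_{s,1}-\theta_s|^2\le CJ^{d+2}/k$. In the limit of part 1, both $\|\Sigma\|_F$ and $|\mu-(\theta_1-\theta_2)|$ therefore tend to zero.

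Cosine polynomials are dense in the continuous functions on the cube. So if $Y$ is not CF, $|\theta_1-\theta_2|$ is eventually positive, and it is nondecreasing in $J$. Now \eqref{eq:power} proves consistency.

\emph{The noise in part 2.} Let $f=\langle z,\phi\rangle$ with $|z|=1$, and let $\|\cdot\|$ be the norm of $L^2([0,1]^d)$. Orthogonality gives $\|\partial^af\|\le(\pi J)^{|a|}$ for every multi-index $a$. Expand $f$ in its Taylor series and use \eqref{eq:rank} and Minkowski's inequality. Given $B$,
\[
\big[\E_V\{f(G_B(V))-f(V)\}^2\big]^{1/2}
\le\sqrt{c_1}\sum_{a\ne0}\frac{(\pi JT_B)^{|a|}}{a!}
=\sqrt{c_1}\,(e^{\pi dJT_B}-1).
\]
This holds for all unit $z$. For a block of group $s$ it follows that
\[
|\E(X\mid B)-\theta_s|\le\sqrt{c_1}\,(e^{\pi dJT_B}-1),\qquad
\|\mathrm{Cov}(X\mid B)\|_{\mathrm{op}}\le c_1e^{2\pi dJT_B}/k.
\]
Since $J\le\sqrt k$, the tail bound \eqref{eq:dkw} gives $\E e^{2\pi dJT_B}\le C$ and $\E(e^{\pi dJT_B}-1)^2\le CJ^2/k$.

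By the law of total covariance, $\Sigma$ is a sum of two positive semidefinite matrices of order $(J+1)^d$. One has operator norm at most $C/k$, and the other has trace at most $CJ^2/k$. Thus
\begin{equation}\label{eq:noise}
\|\Sigma\|_F\le C\,\frac{J^{d/2}+J^2}{k}\le C\rho_m^2,\qquad
|\mu-(\theta_1-\theta_2)|\le\frac{CJ}{\sqrt k}\le C\rho_m.
\end{equation}

\emph{The signal in part 2.} Let $\Pi$ be the orthogonal projection on the span of $\phi$. We claim that
\begin{equation}\label{eq:approx}
\|\Delta-\Pi\Delta\|\le\frac{c_0}{2c_1}\|\Delta\|+CJ^{-\beta}.
\end{equation}
For $\beta\le1$ the even periodic extension of $\Delta$ is $\beta$-H\"older, and Jackson's theorem bounds the left side by $CJ^{-\beta}$.

For $\beta>1$, integration by parts and Bessel's inequality give $\|\Delta-\Pi\Delta\|\le\|\nabla\Delta\|/(\pi J)$. On each cell of a grid of side $h$, the Taylor polynomial $P$ of degree $\lceil\beta\rceil-1$ satisfies $|\Delta-P|\le Ch^\beta$ and $|\nabla(\Delta-P)|\le Ch^{\beta-1}$. Equivalence of norms on polynomials gives $\|\nabla P\|\le Ch^{-1}\|P\|$ on the cell. Summing over cells,
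\[
\|\Delta-\Pi\Delta\|\le C(Jh)^{-1}(\|\Delta\|+h^\beta).
\]
Choose $1/h=\lfloor cJ\rfloor$ with $c$ small to obtain \eqref{eq:approx}. If this integer is zero, $J$ is bounded and \eqref{eq:approx} is trivial. A similar use of local polynomials appears in \citet{arias}.

Since $|\theta_1-\theta_2|=\|\Pi(p_V\Delta)\|$ and $\|\Pi\Delta\|\le\|\Delta\|$,
\[
|\theta_1-\theta_2|\ge\frac{\langle p_V\Delta,\Pi\Delta\rangle}{\|\Delta\|}
\ge c_0\|\Delta\|-c_1\|\Delta-\Pi\Delta\|
\ge\frac{c_0}{2c_1}\E|\Delta(V)|-C\rho_m.
\]
Together with \eqref{eq:power} and \eqref{eq:noise}, this proves part 2.

\emph{The lower bound for $d\ge4$.} We use the mixture argument of \citet{ingster}. Let $A^s=V$ be uniform and $q_2=1/2$. Compare $q_1=1/2$ with $q_1=1/2+b_z$, where the signs in \eqref{eq:bump} are independent and uniform and $1/h=\lceil m^{2/(4\beta+d)}\rceil$. Each alternative has $\E|\Delta(V)|\ge ch^\beta$. Under the null, the likelihood ratio of the mixture has second moment
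\[
\E_{z,z'}\Big(1+4\kappa^2h^{2\beta+d}\|\psi\|^2\sum_lz_lz_l'\Big)^m
\le\exp(C\kappa^4m^2h^{4\beta+d})\le e^{C\kappa^4}.
\]
For small $\kappa$, the total variation distance from the null is less than $1-\alpha-\alpha'$. So the power is below $1-\alpha'$ for some $z$.

\emph{The lower bound for $d\le3$.} Apply Lemma \ref{lem:shift} with $\zeta<1-\alpha-\alpha'$ and
\[
q(x)=\tfrac12+\kappa\chi(x)\sin(x/h),\qquad h=\delta^{1/(\beta+1)}.
\]
The decision is CF in $M$, so the power in $M'$ is below $1-\alpha'$. In $M'$ we have $\Delta(v)=\int_0^\delta q'(v_1+t)\,dt$. Its H\"older norm of order $\beta$ is at most $C\kappa\delta h^{-\beta-1}=C\kappa$, so Condition \ref{c:gap} holds for small $\kappa$. When $v_1,v_1+\delta\in I$,
\[
\Delta(v)=2\kappa\sin\Big(\frac\delta{2h}\Big)\cos\Big(\frac{v_1+\delta/2}h\Big).
\]
These $v_1$ fill an interval of length at least $3/32$, and $\delta\le h\le1$. Hence $\E|\Delta(V)|\ge c\delta/h$, which is of order $m^{-\beta/(2\beta+2)}=\rho_m$.
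\end{proof}

If $V$ were observed, the same proof with $T_B=0$ would give the usual rate $m^{-2\beta/(4\beta+d)}$. For one attribute and Lipschitz unfairness, estimating the ranks changes the optimal rate from $m^{-2/5}$ to $m^{-1/4}$. For $d\le3$, any test on processed data that keeps the usual rate must lose its level in some fair model when $m$ is large.

\section{Numerical Illustration}\label{sec:num}
The finite-sample gaps of the original procedures can be computed in closed form. Take two groups with $n_1=m$ and $n_2=2m$.

\begin{example}[Marginal distribution mapping]
In Example \ref{ex:loan}, let the learner approve an applicant whose processed income is at least the largest processed training income. Under the original mapping, this happens exactly when the applicant earns at least as much as all $n_s$ training units of the same group. The approval probability is $V^{n_s}$. Hence $\bar\Gamma=\max_v(v^m-v^{2m})=1/4$ for every $m$.
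\end{example}

\begin{example}[Orthogonalization]
Let $A^s=\theta_s+U_A$ with $U_A$ standard normal. The processed attribute is $a-\bar A_s+\bar A$, where the bars denote the group and overall training means. For a given applicant it is normal, with a mean that does not depend on $s$ and with variance $1/n_s-1/n$. The two standard deviations are in the ratio $2:1$. A fixed threshold rule therefore has $\bar\Gamma=\sup_x|\Phi(2x)-\Phi(x)|\approx0.16$ for every $m$, where $\Phi$ is the standard normal CDF.
\end{example}

In both examples the share of strongly affected applicants shrinks with $m$, but the largest gap does not. Algorithm \ref{alg} has $\bar\Gamma=0$ in both models, whatever the learner.

\section{Discussion}
Under rank invariance, counterfactual fairness can be achieved and tested exactly from finite samples without knowing the structural equations. The size of the smallest group determines the additional risk and the power of the best test. In one dimension it also bounds the degree of every exactly fair approval curve.

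Rank invariance concerns counterfactuals and cannot be verified from observations alone. Exactness refers to probabilities that include the training sample; for a fixed sample, the guarantees are the bounds on $\Gamma$ in Theorems \ref{thm:exact} and \ref{thm:risk}. Our rate-optimal procedures use the smoothness $\beta$, and the learner in Theorem \ref{thm:risk} was not designed for fast computation. Adaptation and sharp constants remain open.

\end{document}
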